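# Task Collapse in Multi-Task Learning with Narrow Unconstrained Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Li, Zou and Liu showed that, in the unconstrained feature model, $T$ label-balanced tasks with $K$ classes each are fitted by mutually orthogonal Simplex ETFs when the feature dimension is $d\ge T(K-1)$. We show that this equal treatment of tasks has no extension to $T\gg d$. We keep their objective and balanced labels, and fix $K$ and the normalized weight decay $\lambda$, whose nontrivial range is $(0,1)$. For $\lambda\le1/5$, every global minimizer selects $O(d)$ tasks. All other tasks together beat the chance-level cross-entropy by only $O(1)$, uniformly in $d$ and $T$. We call this *task collapse*. For every $\lambda\in(0,1)$ we prove an asymptotic version: as $d\to\infty$, the $Md$ largest classifiers carry all but a fraction $O(M^{-1/6})+o(1)$ of the total squared norm. We also determine the best objective value under equal classifier norms as $T/d\to\infty$, and show that it misses the optimum by $\Omega(d)$.

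## 1 Introduction

Neural collapse (NC) is the tendency of last-layer features and classifiers to form a Simplex Equiangular Tight Frame (ETF) late in training (Papyan et al., 2020). It is usually analyzed in the unconstrained feature model (UFM), where features are free variables (Fang et al., 2021; Mixon et al., 2022).

Wang et al. extended this analysis to single-source multi-task classification (SSMTC), in which $T$ classifiers read one shared feature. Their Theorem 3.1 gives each task an ETF in its own subspace. This requires $d\ge T(K-1)$, so the width must grow with the number of tasks.

Orthogonality is impossible below that width, but one might expect the tasks to share the space evenly. They have equal weights, equal class counts and independent uniform labels. We prove that when $T\gg d$, at fixed normalized weight decay, every global minimizer breaks this symmetry.

**Related Work on Limited Capacity.** Known capacity bounds limit the *sum* of what the tasks can learn (Chardon et al., 2026; Khan, 2026), and so allow an even split. Minority collapse (Fang et al., 2021) is unequal, but is caused by imbalanced data. The closest precedent is in toy models of superposition. Elhage et al. (2022) observed that the number of represented features is proportional to the width, and Scherlis et al. (2022) explained feature dropping in a solvable quadratic model. Appendix C gives a fuller comparison.

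**Contributions.** The following hold in the UFM with balanced labels, for every $K\ge2$ and every positive bias penalty. Constants depend on $K$ and $\lambda$.

- **Task Collapse.** For $\lambda\le1/5$, the tasks outside a set of size $O(d)$ have bounded total squared classifier norm and bounded total improvement over chance (Theorem 3.1).
- **The Full Range of Weight Decay.** For every $\lambda<1$ and large $d$, any prescribed fraction below one of the squared classifier norm lies on $O(d)$ tasks (Theorem 3.2).
- **The Price of Equal Treatment.** As $T/d\to\infty$, the best classifiers of equal norm lower the objective by $(1-\lambda)^2/2$ per dimension and sample, whatever $K$ is. The unconstrained optimum does strictly better (Theorem 4.1).

## 2 Problem Formulation

### 2.1 Training Objective under UFM

There are $N$ samples with labels in $[K]^T$. Throughout, the data is **label-balanced**: every label in $[K]^T$ occurs equally often.

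**Definition 1** (SSMTC loss; Problem (3) of Wang et al. with unit task weights). *For $\lambda_H,\lambda_W,\lambda_b>0$, minimize*

$$\mathcal L=\sum_{t=1}^T\sum_{i=1}^N\mathcal L_{CE}(\boldsymbol W^t\boldsymbol h_i+\boldsymbol b^t,y_i^t)+\lambda_H\sum_i|\boldsymbol h_i|^2+\lambda_W\sum_t|\boldsymbol W^t|^2+\lambda_b\sum_t|\boldsymbol b^t|^2\tag{1}$$

*over $\boldsymbol W^t\in\mathbb R^{K\times d}$, $\boldsymbol b^t\in\mathbb R^K$ and $\boldsymbol h_i\in\mathbb R^d$.*

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm.

### 2.2 Normalization

Put

$$\lambda=\sqrt{4K\lambda_H\lambda_W/N},\qquad\beta=2K\lambda_b/N.$$

The condition $\lambda_H\lambda_W<N/(4K)$ of Wang et al. is exactly $\lambda<1$. Holding the regularization of the *averaged* loss fixed holds $\lambda$ fixed.

Choose $A\in\mathbb R^{K\times(K-1)}$ with $A^\top\mathbf 1=0$ and $A^\top A=KI$. Encode class $k$ by the row $a_k$ of $A$. The labels $y_1,\dots,y_T$ of a random sample are then independent, with mean zero and identity covariance.

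At a minimizer, classifiers and biases are centered across classes. By strict convexity, the feature depends only on the label $y=(y_1,\dots,y_T)$. We may therefore write

$$\boldsymbol W^t=\kappa AW_t,\qquad \boldsymbol b^t=Ab_t,\qquad \boldsymbol h_i=h(y)/\kappa,\qquad \kappa^4=N\lambda_H/(K\lambda_W).$$

We call $W_t$ the **head** of task $t$, and stack the heads into $W$. Define

$$z_t=W_th+b_t,\qquad \ell(z)=\log\frac1K\sum_ke^{a_k\cdot z},\qquad\gamma_t=\mathbb E[y_t\cdot z_t-\ell(z_t)].$$

The **progress** $\gamma_t$ equals $\log K$ minus the mean cross-entropy of task $t$. Substitution gives $\mathcal L/N=T\log K-G$, where the **gain** is

$$G=\sum_t\gamma_t-\frac\lambda2\big(|W|^2+\mathbb E|h|^2\big)-\frac\beta2|b|^2.\tag{2}$$

Global minimizers of (1) are thus maximizers of (2). The maximum is denoted $G^*$.

**Convention.** Unless indicated otherwise, constants $c,C>0$ depend only on $K$ and $\lambda$. They never depend on $d$, $T$ or $\beta$.

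## 3 Main Results

### 3.1 Task Collapse

We say that a solution exhibits task collapse if some set $\mathcal S\subseteq[T]$ has the following properties.

**(TC1) Selection.** We have $cd-C\le|\mathcal S|\le Cd$, and every $t\in\mathcal S$ has $|W_t|\ge c$ and $\gamma_t\ge c$.

**(TC2) Abandonment.** The remaining tasks satisfy

$$\sum_{t\notin\mathcal S}|W_t|^2\le C,\qquad\sum_{t\notin\mathcal S}|\gamma_t|\le C.$$

**(TC3) Collapse across Abandoned Labels.** The selected labels explain almost all feature variance:

$$\mathbb E\big|h-\mathbb E[h\mid y_{\mathcal S}]\big|^2\le C,\qquad \mathbb E|h-\mathbb Eh|^2\ge cd.$$

**Theorem 3.1.** *Assume that the data is label-balanced, $K\ge2$, $T\ge d\ge1$, and $0<\lambda\le1/5$, that is, $\lambda_H\lambda_W\le N/(100K)$. Then every global minimizer of (1) satisfies TC1–TC3.*

The proof is in Appendices B.1 and B.2.

**Unequal Outcomes for Identical Tasks.** Total progress is of order $d$, so an even split would give each task order $d/T$. Once $T/d$ exceeds a constant, the median task gets only $O(1/T)$.

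**A Dimension-Free Remainder.** The abandoned tasks jointly hold an $O(1/d)$ fraction of the squared classifier norm, however many of them there are.

### 3.2 The Full Range of Weight Decay

**Theorem 3.2.** *Fix $K\ge2$ and $0<\lambda<1$. There is a sequence $\varepsilon_d\to0$, depending only on $K$ and $\lambda$, with the following property. For label-balanced data and $T\ge d$, every global minimizer of (1) satisfies $cd\le|W|^2\le Cd$ and*

$$\sum_{t:\,|W_t|\le\delta}|W_t|^2\le(C\delta^{1/3}+\varepsilon_d)\,d\qquad\text{for all }\delta>0.$$

*Consequently, for every integer $M\ge1$, the tasks outside the $Md$ largest heads hold at most a fraction $C(M^{-1/6}+\varepsilon_d)$ of both $|W|^2$ and $\sum_t\gamma_t$.*

The proof is in Appendix B.3.

## 4 Insights from Task Collapse

### 4.1 Why Small Heads Are Wasteful

A small head sees only the quadratic part of $\ell$. A head of moderate size can split its classes into two equal groups, leaving one class neutral if $K$ is odd. Along that direction $\ell$ lies *below* its quadratic approximation, by a fourth-order amount.

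Both proofs exploit this saving. For Theorem 3.1, small heads of large total norm force many feature directions in which a new head costs almost nothing to second order. One new head in a random such direction then improves the objective. For Theorem 3.2, we take many copies of a minimizer and merge their small heads.

The other logits need not be small, so the objective cannot be expanded around zero. The main technical step is Proposition B.3. It shows that the centered feature of any global minimizer has bounded moments in every direction, uniformly in $d$ and $T$.

### 4.2 The Price of Equal Treatment

Let $G^{\rm eq}$ be the maximum of (2) subject to $|W_1|=\dots=|W_T|$.

**Theorem 4.1.** *For label-balanced data, $K\ge2$, $T\ge d$ and $0<\lambda<1$,*

$$\frac{(1-\lambda)^2}2\le\frac{G^{\rm eq}}d\le\frac{(1-\lambda)^2}2+C\sqrt{\frac dT},\qquad\frac{G^*}d\ge\frac{(1-\lambda)^2}2+c.$$

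*Moreover, for every $\epsilon>0$, we have $G^*\ge(d-1)(\log K-\epsilon)$ whenever $\lambda\le\lambda_0(K,\epsilon)$.*

The proof is in Appendix B.4. With small fixed weight decay, large $d$ and sufficiently many tasks, equal treatment earns about half a nat per dimension. Selection earns at least about $\log K$.

## 5 Conclusion

Multi-task NC treats all tasks alike when the feature is wide. At fixed normalized weight decay and $T\gg d$, the same objective concentrates on $O(d)$ tasks.

Our results concern global minimizers of the UFM, and we report no experiments. The constants are not uniform as $\lambda\to0$. We do not prove that abandoned heads are exactly zero, or that the $O(1)$ remainder in TC2 persists for $1/5<\lambda<1$.

## References

- Alcala, Andreeva, Kobzar, Mixon, Na, Sule, Xie (2026). Neural collapse in the orthoplex regime. arXiv:2603.20587.
- Bach (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*.
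- Boucheron, Bousquet, Lugosi, Massart (2005). Moment inequalities for functions of independent random variables. *Annals of Probability*.
- Chardon, Pathak, Zhivotovskiy (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
- Chatterjee (2006). A generalization of the Lindeberg principle. *Annals of Probability*.
- El Karoui, Bean, Bickel, Lim, Yu (2013). On robust regression with high-dimensional predictors. *PNAS*.
- Elhage et al. (2022). Toy models of superposition. arXiv:2209.10652.
- Fang, He, Long, Su (2021). Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS*.
- Guo, Liu, Gore (2026). Emergent phases of superposition: From partial to full representation. arXiv:2609.36455.
- Huang et al. (2026). Why larger models learn more: Effects of capacity, interference, and rare-task retention. arXiv:2605.29548.
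- Jiang et al. (2024). Generalized neural collapse for a large number of classes. *ICML*.
- Khan (2026). Capacity and redundancy trade-offs in multi-task learning. arXiv:2607.16554.
- Mixon, Parshall, Pi (2022). Neural collapse with unconstrained features. *Sampling Theory, Signal Processing, and Data Analysis*.
- Papyan, Han, Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*.
- Scherlis, Sachan, Jermyn, Benton, Shlegeris (2022). Polysemanticity and capacity in neural networks. arXiv:2210.01892.
- Wang, Li, Zou, Liu. Neural collapse in multi-task learning.

# Appendix

| Appendix | Contents |
|---|---|
| A | Basic definitions and lemmas |
| B | Theoretical proofs |
| C | Discussion of related work |

## A Basic Definitions and Lemmas

**Lemma A.1.** *Let $Q=\nabla^2\ell$. Each derivative of $\ell$ of positive order is bounded, $Q\succ0$, and*

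$$\ell(0)=0,\quad\nabla\ell(0)=0,\quad Q(0)=I,\quad \ell(z)\ge c\min(|z|^2,|z|).$$

*Moreover,*

$$Q(z+x)\preceq e^{C|x|}Q(z),\quad|DQ(z)[x]|\le C|Q(z)^{1/2}x|,\quad|D^2Q(z)[x,x]|\le C|Q(z)^{1/2}x||x|.\tag{3}$$

*Proof.* The derivatives of $\ell$ are cumulants of $a_k$ under the softmax law. This gives the first assertions, with the lower bound on $\ell$ following from convexity. Moving $z$ by $x$ changes each probability by a factor at most $e^{C|x|}$, and hence each variance by at most that factor. Finally, $|Q(z)^{1/2}x|$ is the standard deviation of $a_k\cdot x$, so Cauchy–Schwarz bounds the third and fourth cumulants as stated. $\square$

For fixed heads and biases, define

$$\Phi(h)=\sum_t\ell(W_th+b_t)+\frac\lambda2|h|^2,\qquad F(x)=\max_h\{x\cdot h-\Phi(h)\}.$$

The best feature is $h=\nabla F(W^\top y)$, even if extra randomness is allowed. Its gain is $\mathbb EF(W^\top y)-\frac\lambda2|W|^2-\frac\beta2|b|^2$.

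Let $J(x)=\nabla^2\Phi(\nabla F(x))$, so that $\nabla^2F=J^{-1}\preceq I/\lambda$. At $x=W^\top y$ we write

$$Q_t=Q(z_t),\qquad J=\lambda I+\sum_tW_t^\top Q_tW_t,\qquad X=\mathbb EJ^{-1}.$$

**Lemma A.2.** *With the best feature, $\gamma_t\le\mathbb E\,y_t\cdot z_t\le|W_t|^2/\lambda$. If all $|W_t|\le C$, then also:*

1. *$J(x')\preceq e^{C|x-x'|}J(x)$.*
2. *$\mathbb E\,y_t\cdot z_t\le e^{C|W_t|}\operatorname{tr}(W_tXW_t^\top)$.*
3. *For $Z\subseteq[T]$, replacing $\sum_{t\in Z}W_t^\top y_t$ by an independent centered Gaussian of the same covariance changes $\mathbb EF(W^\top y)$ by at most $C\sum_{t\in Z}|W_t|^3$.*

*Items 1 and 3 remain true if some copies of $\ell$ in $\Phi$ are replaced by $|z|^2/2$.*

*Proof.* Item 1 follows from (3), because $\nabla F$ is $1/\lambda$-Lipschitz. The vector $x^0=W^\top y-W_t^\top y_t$ is independent of $y_t$, so

$$\mathbb E\,y_t\cdot z_t=\mathbb E\big\langle W_t^\top y_t,\nabla F(x^0+W_t^\top y_t)-\nabla F(x^0)\big\rangle.$$

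The Lipschitz bound and $\ell\ge0$ give the first claim. For item 2, use item 1 to replace $J^{-1}$ along the segment by $J(x^0)^{-1}$. Then average over $y_t$ and use item 1 again.

Item 1 also gives $|D^3F[x,x,x]|\le C|x|^3$. Replacing one summand at a time and expanding to second order proves item 3. $\square$

Let $p=2\lfloor K/2\rfloor/K\ge2/3$. Choose a unit vector $e\in\mathbb R^{K-1}$ such that $\nu_t=e\cdot y_t$ takes each value $\pm p^{-1/2}$ with probability $p/2$, and is zero otherwise. This is possible because the range of $A$ is $\mathbf 1^\perp$.

A **scalar head** has $W_t=ew_t^\top$ and bias parallel to $e$, so that $z_t=\zeta_te$. Its progress is

$$\gamma_t=\mathbb E\big[\nu_t\zeta_t-\zeta_t^2/2+\rho(\zeta_t)\big],\qquad\rho(\zeta)=\zeta^2/2-\ell(\zeta e).\tag{4}$$

**Lemma A.3.** *The function $\rho$ is even, convex, positive away from zero, and satisfies $\rho(\zeta)\ge\zeta^4/16-C\zeta^6$. If $T\ge d$ and $\lambda<1$, then*

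$$G^{\rm eq}\ge\tfrac12(1-\lambda)^2d,\qquad G^*\ge\big(\tfrac12(1-\lambda)^2+c\big)d.$$

*Proof.* With $u=\cosh(\zeta/\sqrt p)\ge1$, we have $\ell(\zeta e)=\log(1-p+pu)$. Hence

$$\rho''(\zeta)=1-\frac{(1-p)u+p}{(1-p+pu)^2}\ge0,\qquad\rho(\zeta)=\frac{3-1/p}{24}\zeta^4+O(\zeta^6).$$

This proves the claims about $\rho$.

Take scalar heads with zero bias and $\sum_tw_tw_t^\top=(1-\lambda)I$, and put $h=\sum_t\nu_tw_t$. By (4), the gain is $\frac12(1-\lambda)^2d+\sum_t\mathbb E\rho(\zeta_t)$. Equal-norm tight frames exist for all $T\ge d$, which gives the first bound. For the second, use $d$ orthogonal vectors and set the rest to zero. The extra term is then $d\,\mathbb E\rho((1-\lambda)\nu_1)$. $\square$

For a function $f$ of the labels, set

$$(\mathcal Df)^2(y)=\sum_s\max_{y^{(s)}}\big(f(y^{(s)})-f(y)\big)^2,$$

where $y^{(s)}$ ranges over labels that agree with $y$ outside task $s$.

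**Lemma A.4** (moment Efron–Stein inequality; Boucheron et al., 2005). *For independent labels and $q\ge2$, we have $\|f-\mathbb Ef\|_q\le C_q\|\mathcal Df\|_q$, where $C_q$ depends only on $q$.*

## B Theoretical Proofs

### B.1 Regularity of Global Minimizers

Fix $0<\lambda<1$ and a maximizer of (2). Write

$$\bar h=\mathbb Eh,\qquad\Sigma=\operatorname{Cov}(h),\qquad|v|_J^2=v^\top Jv,\qquad B(y)=\|WJ^{-1/2}\|.$$

Setting $(W_t,b_t)$ to zero cannot increase $G$. Together with Lemma A.2, this gives

$$\frac\lambda2|W_t|^2\le\gamma_t\le\min\{\log K,|W_t|^2/\lambda\},\qquad\mathbb E\ell(z_t)\le|W_t|^2/\lambda.\tag{5}$$

In particular, $|W_t|\le C$ and $\mathbb E|z_t|\le C$. Stationarity under $(W,h)\mapsto(WR,R^{-1}h)$, and under scaling of $(W_t,b_t)$, gives respectively

$$W^\top W=\Sigma+\bar h\bar h^\top,\qquad\mathbb E\,(y_t-\nabla\ell(z_t))\cdot z_t\ge\lambda|W_t|^2.\tag{6}$$

**Lemma B.1.** *Fix $y$ and one neighbor $y^{(s)}$ for each $s$. Put $\Delta_s=h(y^{(s)})-h(y)$. Then $|\Delta_s|_J\le C$, and for every vector $v$ and task $t$,*

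$$\sum_s(v\cdot\Delta_s)^2\le CB^2\,v^\top J^{-1}v,\qquad\sum_s|W_t\Delta_s|^2\le CB^2.\tag{7}$$

*Proof.* Put $x=W^\top y$ and $x_s=W_s^\top(y_s^{(s)}-y_s)$, so that $|x_s|\le C$. For $\theta\in[0,1]$, let

$$\Delta_s(\theta)=\nabla F(x+\theta x_s)-\nabla F(x),\qquad Q_{ts}(\theta)=Q(z_t+W_t\Delta_s(\theta)).$$

We have $\Delta_s'=J(x+\theta x_s)^{-1}x_s$. Lemma A.2(1) gives $|\Delta_s'|_J\le C$, and hence $|\Delta_s|_J\le C$. Also,

$$J\Delta_s'=x_s-\sum_tW_t^\top(Q_{ts}-Q_t)W_t\Delta_s'.\tag{8}$$

Let $\phi(\theta)$ be the operator norm of the matrix with columns $J^{1/2}\Delta_s(\theta)$. Then

$$\sum_s|W_t\Delta_s|^2\le|W_tJ^{-1/2}|^2\phi^2\le C\phi^2.$$

Pair (8) with a vector $v$ such that $|v|_J=1$. The first term satisfies $\sum_s(v\cdot x_s)^2\le C|Wv|^2\le CB^2$.

By (3), $Q_{ts}-Q_t$ lies between $\pm C|W_t\Delta_s|Q_t$. The square of the second term is therefore at most

$$C\Big(\sum_t|Q_t^{1/2}W_tv|\,|W_t\Delta_s|\,|Q_t^{1/2}W_t\Delta_s'|\Big)^2\le C\sum_t|Q_t^{1/2}W_tv|^2|W_t\Delta_s|^2,$$

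by Cauchy–Schwarz and $|\Delta_s'|_J\le C$. Summing over $s$ gives at most $C\phi^2$.

It follows that $\phi(\theta)\le C\int_0^\theta(B+\phi)$. Grönwall's inequality yields $\phi(1)\le CB$, which proves (7). $\square$

From now on, $Q_{ts}$ means $Q_{ts}(1)$.

**Lemma B.2.** *In the same setting, for any symmetric matrices $M_1,\dots,M_T$,*

$$\sum_s\Big(\sum_t\langle M_t,Q_{ts}-Q_t\rangle\Big)^2\le CB^2\sum_t|M_t|^2.$$

*Proof.* By (3),

$$Q_{ts}-Q_t=DQ(z_t)[W_t\Delta_s]+O\big(|Q_t^{1/2}W_t\Delta_s|\,|W_t\Delta_s|\big).$$

The linear functional $\Delta\mapsto\sum_t\langle M_t,DQ(z_t)[W_t\Delta]\rangle$ is bounded by $C(\sum_t|M_t|^2)^{1/2}|\Delta|_J$. The first part of (7) controls its contribution.

By Cauchy–Schwarz, the square of the remainder is at most $C\sum_t|M_t|^2|W_t\Delta_s|^2$. Sum over $s$ and use the second part of (7). $\square$

**Proposition B.3.** *For every $q\ge2$, with $C_q$ depending only on $q,K,\lambda$,*

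$$\|B\|_q\le C_q,\qquad\|v\cdot(h-\bar h)\|_q\le C_q|v|,\qquad\|z_t\|_q\le C_q|W_t|.$$

*Furthermore, $|W|^2$, $\sum_t\gamma_t$ and $G^*$ are all at most $Cd$.*

*Proof.* Let $\sigma=\|\Sigma\|^{1/2}$ and $S=1+\sigma$.

*Step 1: $\|B\|_q\le C_qS$.* By (6), every singular value of $W$ except the largest, $s_1$, is at most $S$. Since $B\le s_1/\sqrt\lambda$, we may assume $s_1\ge S$. Write $W=s_1uv^\top+W'$, where $u,v$ are the top unit singular vectors and $\|W'\|\le S$. Define

$$f(y)=\sum_tu_t^\top Q_tu_t\in(0,C].$$

For every $x$,

$$s_1|v\cdot x|\sqrt f=\Big(\sum_t|Q_t^{1/2}(W_t-W_t')x|^2\Big)^{1/2}\le CS|x|_J.$$

Hence $B\le CS/\sqrt f$.

Next, $|u_t|=|W_tv|/s_1\le C/s_1$. Lemma B.2 with $M_t=u_tu_t^\top$ gives $\mathcal Df\le CB/s_1$. Values of $f$ at neighboring labels are comparable by (3), so

$$\mathcal D(f^2)\le CfB/s_1\le CS/s_1.$$

Since $\mathbb E|z_t|\le C$, we have $\mathbb EQ_t\succeq c_0I$ for a constant $c_0>0$. Thus $\mathbb Ef^2\ge c_0^2$. Lemma A.4 and Markov's inequality give

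$$\Pr(f<c_0/2)\le C_q(S/s_1)^q.$$

Use $B\le Cs_1$ on this event and $B\le CS$ off it. This proves Step 1.

*Step 2: $\sigma\le C$.* Assume $\sigma\ge1$, and now let $v$ be a top unit eigenvector of $\Sigma$. Since $\sigma^2vv^\top\preceq W^\top W$, we can write $\sigma v=W^\top u$ with $|u|\le1$.

For $r>0$, split $u=u'+u''$, where $u''$ consists of the blocks $t$ with $|z_t|>r$. Then $\mathbb E|u''|^4\le\mathbb E|u''|^2\le C/r$. On the other blocks, $Q_t$ is bounded below in terms of $r$. Therefore

$$\sigma|J^{-1/2}v|\le|J^{-1/2}W^\top u'|+|J^{-1/2}W^\top u''|\le C(r)+B|u''|.$$

By Lemma A.4, (7) and Step 1,

$$\sigma\le C\big\|B\,|J^{-1/2}v|\big\|_2\le\frac C\sigma\Big(C(r)\|B\|_2+\|B\|_8^2\,\|u''\|_4\Big)\le C\cdot C(r)+C\sigma r^{-1/4}.$$

Choosing $r$ to be a large constant gives $\sigma\le C$.

*Step 3: consequences.* The bound on $B$ follows from Steps 1 and 2. Lemma A.4 and (7) then give the bound on $h-\bar h$. Jensen's inequality, (5) and Lemma A.1 give $|\mathbb Ez_t|\le C|W_t|$, and hence the bound on $z_t$. Finally, by (5) and Lemma A.2(2),

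$$\max\{G^*,\tfrac\lambda2|W|^2\}\le\sum_t\gamma_t\le C\,\mathbb E\operatorname{tr}(WJ^{-1}W^\top)\le Cd\,\mathbb EB^2\le Cd.\qquad\square$$

**Lemma B.4.** *For a fixed orthogonal projection $\Pi$ of rank $n$, we have $\operatorname{Var}\operatorname{tr}(\Pi J^{-1})\le Cn$.*

*Proof.* Fix $y$ and put $M_t=W_tJ^{-1}\Pi J^{-1}W_t^\top\succeq0$. Then

$$\operatorname{tr}M_t\le C,\qquad\sum_t\operatorname{tr}M_t\le CB^2n.\tag{9}$$

Let $J_s=J+E_s$ be the Hessian at $y^{(s)}$. The resolvent identity gives

$$\operatorname{tr}\Pi(J_s^{-1}-J^{-1})=-\sum_t\langle M_t,Q_{ts}-Q_t\rangle+r_s,\qquad r_s=|J_s^{-1/2}E_sJ^{-1}\Pi|^2.$$

By Lemma B.2 and (9), the squares of the first terms sum to at most $CB^4n$.

Since $\|J_s^{-1/2}W^\top\|\le CB$, (3) gives

$$r_s\le CB^2\sum_t|Q_t^{1/2}W_t\Delta_s|^2\operatorname{tr}M_t.$$

By Lemma B.1 and (9), $r_s\le CB^2$ and $\sum_sr_s\le CB^6n$. Thus $\sum_sr_s^2\le CB^8n$. Apply Lemma A.4 and Proposition B.3. $\square$

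### B.2 Proof of Theorem 3.1

The matrix

$$\Gamma=\lambda I+\Sigma-X$$

measures the second-order cost of a new head. We first show that few directions are cheap.

**Lemma B.5.** *Let $\lambda\le1/5$. There are constants $n\in\mathbb N$, $\eta\in(0,\lambda)$ and $\delta_0>0$ such that, if some $|W_t|\le\delta_0$, then $\Gamma$ has at most $n$ eigenvalues below $\eta$.*

*Proof.* Suppose there are at least $n+1$. In the span of their eigenvectors, choose an $n$-dimensional subspace orthogonal to $\bar h$, with projection $\Pi$. Put

$$\bar x=\frac{\operatorname{tr}\Pi X}n,\qquad\bar s=\frac{\operatorname{tr}\Pi\Sigma}n,\qquad m=\lambda+\bar s-\bar x\le\eta.$$

These quantities are bounded in absolute value by $C$. The constants $C$ below do not depend on $n,\eta,\delta_0$, which we choose at the end.

*Step 1: a lower bound on $\bar s$.* Let $\mu_t=\nabla\ell(z_t)$ and $\bar\mu=\mathbb E\mu$. We claim that $|\bar\mu|\le C$. If $\bar\mu\neq0$, take a unit vector $v$ in the range of $\Pi$ and set

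$$W'=W(I-vv^\top)-\frac{\bar\mu}{|\bar\mu|}v^\top,\qquad h'=(I-vv^\top)h+v.$$

The logits change by $-Wv(v\cdot h)-\bar\mu/|\bar\mu|$. This has second moment at most $C$, because $|Wv|^2=\mathbb E(v\cdot h)^2\le C$.

Since $W^\top(y-\mu)=\lambda h$, the first-order change in total progress is $|\bar\mu|-\lambda\mathbb E(v\cdot h)^2$. The second-order error and the increase in penalty are at most $C$. Optimality proves the claim.

The softmax probabilities of task $t$ are $(1+a_k\cdot\mu_t)/K$. Bounding their covariance matrix by the second moment matrix gives $\mathbb EQ_t\preceq(1+C|\bar\mu_t|)I$. Also, $\sum_t|W_t\Pi|^2=n\bar s$ by (6), and so $\sum_t|W_t\Pi|^4\le Cn$. Therefore

$$\frac1n\mathbb E\operatorname{tr}\Pi J\le\lambda+\bar s+Cn^{-1/2}.$$

By Cauchy–Schwarz, the left side times $\bar x$ is at least $1$. Substituting $\bar x=\lambda+\bar s-m$ yields

$$\bar s\ge1-\lambda-C|m|-Cn^{-1/2}.\tag{10}$$

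*Step 2: add a task.* Let $g$ be an independent standard Gaussian vector, let $0<\alpha\le1$, and put $w=\sqrt{\alpha/n}\,\Pi g$. Add a new task with scalar head $ew^\top$, zero bias and independent scalar label $\nu$. Define

$$\xi=w\cdot h,\qquad\chi=w^\top J^{-1}w,\qquad r=\frac{\nu-\xi}{1+\chi},$$

and use the feature $h+rJ^{-1}w$. The new scalar logit is $\zeta=\xi+r\chi$.

The old feature maximizes $y\cdot Wh-\Phi(h)$. By Taylor's formula, this quantity falls by at most

$$\tfrac12r^2\chi+C|r|^3\sum_t|W_tJ^{-1}w|^3.$$

Given $y$, the vector $W_tJ^{-1}w$ is Gaussian with covariance $\alpha M_t/n$, and $r$ has $L^6$ norm at most $C(1+|\Pi h|/\sqrt n)$. Proposition B.3 bounds all moments of $B$ and of $|\Pi h|/\sqrt n$. By termwise Cauchy–Schwarz and (9), the cubic term has expectation at most $Cn^{-1/2}$.

Since $\nu-\zeta=r$, we have

$$\mathbb E_\nu\big[\nu\zeta-\tfrac12\zeta^2-\tfrac12r^2\chi\big]=\frac{\chi-\xi^2}{2(1+\chi)}.$$

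By (4), the increase $\mathcal I$ in gain, averaged over $g$, satisfies

$$\mathcal I\ge\mathbb E\Big[\frac{\chi-\xi^2}{2(1+\chi)}+\rho(\zeta)\Big]-\frac{\lambda\alpha}2-Cn^{-1/2}.\tag{11}$$

*Step 3: expand in $\alpha$.* Gaussian moment formulas and Lemma B.4 give

$$\mathbb E\chi=\alpha\bar x,\qquad\|\chi-\alpha\bar x\|_2\le C\alpha n^{-1/2},\qquad\mathbb E\xi^2=\alpha\bar s,\qquad\mathbb E\xi^4\ge3\alpha^2\bar s^2.$$

In every fixed $L^q$, we have $\xi=O(\alpha^{1/2})$, $\chi=O(\alpha)$ and $\zeta-\xi=O(\alpha)$. With Lemma A.3, (11) becomes

$$\mathcal I\ge-\frac{\alpha m}2+\alpha^2\Big[\frac3{16}\bar s^2-\frac12\bar x(\bar x-\bar s)\Big]-C\alpha^{5/2}-Cn^{-1/2}.$$

The bracket equals $\psi(\bar s)+O(|m|)$, where $\psi(s)=\frac3{16}s^2-\frac\lambda2(\lambda+s)$. For $\lambda\le1/5$, this function is increasing on $[1-\lambda,\infty)$, and

$$\psi(1-\lambda)=\frac3{16}(1-\lambda)^2-\frac\lambda2\ge\frac1{50}.$$

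Using (10), we obtain

$$\mathcal I\ge\frac{\alpha^2}{50}-\frac{\alpha m}2-C\alpha^2|m|-C\alpha^{5/2}-Cn^{-1/2}.$$

Fix $\alpha$ with $C\alpha\le1/2$ and $C\sqrt\alpha\le1/200$. The two terms containing $m$ then sum to at least $-\alpha\eta$. Taking $\eta$ small and $n$ large gives $\mathcal I\ge\alpha^2/100$.

*Step 4: remove a task.* Fix a realization of $g$ that achieves at least this increase, and optimize the features. Delete an old task with $|W_t|\le\delta_0$. By the first claim of Lemma A.2, this costs at most $\delta_0^2/\lambda$. If $\delta_0^2<\lambda\alpha^2/100$, the resulting solution has $T$ tasks and gain above $G^*$, a contradiction. $\square$

*Proof of Theorem 3.1.* For a constant $\delta\le\delta_0$ to be chosen, let

$$Z=\{t:|W_t|\le\delta\},\qquad\mathcal S=[T]\setminus Z,\qquad D=\sum_{t\in Z}W_t^\top W_t.$$

We show that $\operatorname{tr}D\le C$. We may assume that $Z$ is nonempty.

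We have $\nabla\ell(z)\cdot z\ge|z|^2-C|z|^3$ and $\mathbb E|z_t|^2\ge\operatorname{tr}(W_t\Sigma W_t^\top)$. Combining these with (6), Lemma A.2(2) and Proposition B.3 gives $\operatorname{tr}(W_t\Gamma W_t^\top)\le C|W_t|^3$. Hence

$$\operatorname{tr}(D\Gamma)\le C\delta\operatorname{tr}D.\tag{12}$$

The matrix $X^{-1/2}(\Gamma-\eta I)X^{-1/2}$ is at least $-I$. By Lemma B.5, it has at most $n$ negative eigenvalues. Moreover,

$$\|X^{1/2}DX^{1/2}\|\le\|WXW^\top\|\le\mathbb EB^2\le C.$$

It follows that $\operatorname{tr}D(\Gamma-\eta I)\ge-Cn$. With (12), this gives $(\eta-C\delta)\operatorname{tr}D\le Cn$. A small constant $\delta$ therefore yields $\operatorname{tr}D\le C$.

TC2 now follows from (5). For TC1, we have $|\mathcal S|\le|W|^2/\delta^2\le Cd$, and $\gamma_t\ge\lambda\delta^2/2$ on $\mathcal S$. Lemma A.3 gives

$$cd\le\sum_t\gamma_t\le|\mathcal S|\log K+C.$$

For TC3, the Lipschitz bound on $\nabla F$ gives

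$$\mathbb E\Big|h-\nabla F\Big(\sum_{t\in\mathcal S}W_t^\top y_t\Big)\Big|^2\le\frac{\operatorname{tr}D}{\lambda^2}\le C.$$

The conditional expectation approximates $h$ at least as well. Finally,

$$cd\le\sum_t\gamma_t\le\mathbb E\,y\cdot W(h-\bar h)\le|W|(\operatorname{tr}\Sigma)^{1/2},$$

so $\operatorname{tr}\Sigma\ge cd$. $\square$

### B.3 Proof of Theorem 3.2

Write $G^*_\beta(T,d)$ to display the parameters, and let $G^*_0$ be the supremum with free biases. Letting $\beta\downarrow0$ in Proposition B.3 gives $G_0^*(T,d)\le Cd$.

**Lemma B.6.** *There is a sequence $\omega_d\to0$ of nonnegative numbers such that, for all $n\ge1$, $T\ge d$ and $\beta>0$,*

$$G_0^*(nT,nd)\le n\big(G_\beta^*(T,d)+\omega_dd\big).$$

*Proof.* Suppose not. After passing to a subsequence, there are $\epsilon>0$ and parameters with

$$d_i\to\infty,\qquad T_i/d_i\to\alpha\in[1,\infty],\qquad G^*_{\beta_i}(T_i,d_i)/d_i\to g_*\in[0,C],$$

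and free-bias solutions of size $(n_iT_i,n_id_i)$ with gain at least $(g_*+\epsilon)n_id_i$.

Fix $i$. For large $j$, place

$$L=\Big\lfloor\min\Big\{\frac{T_j}{n_iT_i},\frac{d_j-1}{n_id_i}\Big\}\Big\rfloor$$

copies of the $i$-th solution on disjoint tasks and orthogonal feature blocks. Their joint bias $b$ has norm $O_i(\sqrt L)$. If $b\ne0$, realize it through the last feature coordinate, with constant value $|b|^{1/2}$ and weight column $b/|b|^{1/2}$. This costs $\lambda|b|=o(d_j)$ and incurs no bias penalty.

Letting $j\to\infty$ gives $g_*\ge\min\{1,\alpha d_i/T_i\}(g_*+\epsilon)$. Letting $i\to\infty$ gives a contradiction. $\square$

*Proof of Theorem 3.2.* The bounds $cd\le|W|^2\le Cd$ follow from Lemma A.3, (5) and Proposition B.3.

For the given $\delta$, define $Z$ and $D$ as in B.2. Put $V=D^{1/2}$ and $\tau=\operatorname{tr}D/d\le C$. We may assume that $\delta$ is below a small constant. We may also assume $|Z|\ge d$, since otherwise $\tau\le\delta^2$.

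*Step 1: make the small tasks Gaussian.* In $\Phi$, replace $\ell$ by $|z|^2/2$ for each $t\in Z$, and let $F_1$ be the resulting conjugate. Testing $F_1$ on the old feature and using Proposition B.3 gives

$$\mathbb EF_1(W^\top y)\ge\mathbb EF(W^\top y)-C\delta\tau d.$$

Now apply Lemma A.2(3) to $F_1$. With an independent $g\sim N(0,I_d)$, set

$$\tilde h=\nabla F_1\Big(\sum_{t\notin Z}W_t^\top y_t+Vg\Big),\qquad\zeta=V(\tilde h-\mathbb E\tilde h),\qquad m=\mathbb E\,g\cdot\zeta.$$

Let $P$ be the gain of the tasks outside $Z$ with the feature $\tilde h$, including their penalties and the feature penalty. Since $\mathbb E\sum_{t\in Z}|W_t\tilde h+b_t|^2\ge\mathbb E|\zeta|^2$, we obtain

$$P+m-\tfrac12\mathbb E|\zeta|^2-\tfrac\lambda2\tau d\ge G^*-C\delta\tau d.\tag{13}$$

Also $P\le G^*$. For small $\delta$, it follows that $m\ge\lambda\tau d/4$.

*Step 2: merge across copies.* Let $n$ be a power of two, and let $U$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$. Take $n$ copies of the tasks outside $Z$, on orthogonal feature blocks. Add $nd$ tasks with scalar heads, and group their scalar labels into vectors $\nu^1,\dots,\nu^n\in\mathbb R^d$. At most $nT$ tasks are used.

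Put $g_i'=\sum_jU_{ji}\nu^j$. These vectors have a common law with identity covariance, which tends to $N(0,I_d)$ as $n\to\infty$ with $d$ fixed. We can therefore couple each $g_i'$ to a standard Gaussian $g_i$, independently of the old labels, with $\mathbb E|g_i-g_i'|^2=o(1)$. Independence between the $g_i$ is not needed.

In block $i$, use the feature $\tilde h_i$ built from $g_i$ and the labels of copy $i$. Let $\zeta_i=V(\tilde h_i-\mathbb E\tilde h_i)$. Give the new tasks the scalar logits

$$\zeta'_j=\sum_iU_{ji}\zeta_i\in\mathbb R^d.$$

These are affine in the features. Their weight matrix is $U\otimes V$, of squared norm $n\tau d$. Orthogonality of $U$ gives

$$\sum_j|\zeta_j'|^2=\sum_i|\zeta_i|^2,\qquad\mathbb E\sum_j\nu^j\cdot\zeta_j'=\mathbb E\sum_ig_i'\cdot\zeta_i=n(m+o(1)).$$

Scalar labels are bounded by $p^{-1/2}$, so the new logits have average absolute value at least $\sqrt p\,(m+o(1))/d$. By Jensen's inequality, the $\rho$ terms in (4) contribute at least $nd\,\rho(\sqrt p\,m/d)-o(n)$. With (13),

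$$\frac1nG_0^*(nT,nd)\ge G^*-C\delta\tau d+d\,\rho(c\tau)-o(1).$$

Since $\tau\le C$, Lemma A.3 gives $\rho(c\tau)\ge c'\tau^4$. Lemma B.6 now yields $c'\tau^4\le C\delta\tau+\omega_d$, and hence

$$\tau\le C\delta^{1/3}+C\omega_d^{1/4}.$$

Finally, heads outside the $Md$ largest have norm at most $\sqrt{C/M}$. By (5), $\gamma_t$ is comparable to $|W_t|^2$. This proves the last assertion. $\square$

### B.4 Proof of Theorem 4.1

The two lower bounds in the display are Lemma A.3.

For the upper bound, consider an equal-norm solution with $G\ge0$. Evaluate $(W/\sqrt2,b,\sqrt2h)$ at weight decay $\lambda/2$. Proposition B.3 gives $G+\frac{3\lambda}8|W|^2\le Cd$. Hence every head has norm at most $\delta=C\sqrt{d/T}$. We may assume that $\delta$ is small, since otherwise $G\le Cd$ suffices.

Put $D=W^\top W$ and $\varphi(\theta)=\mathbb EF(\sqrt\theta D^{1/2}g)$, with $g$ standard Gaussian. Lemma A.2(3) gives $\mathbb EF(W^\top y)\le\varphi(1)+C\delta d$. Moreover,

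$$\varphi(0)=F(0)\le0,\qquad\varphi'(\theta)=\tfrac12\mathbb E\operatorname{tr}(DJ^{-1})\ge0,$$

where $J$, $h$ and $z_t$ are now evaluated at $x=\sqrt\theta D^{1/2}g$.

Lemma A.1 gives $\|Q(z)-I\|\le C\sqrt{\ell(z)}\le\delta+C\ell(z)/\delta$. Thus $E=C\delta^{-1}\sum_t\ell(z_t)W_t^\top W_t$ satisfies

$$J+E\succeq(1-\delta)(\lambda I+D),\qquad\operatorname{tr}E\le C\delta\,\Phi(h).$$

Split $J^{-1}$ into $(J+E)^{-1}$ and the positive semidefinite matrix $J^{-1}-(J+E)^{-1}$. This gives

$$(1-\delta)\operatorname{tr}(DJ^{-1})\le\operatorname{tr}D(\lambda I+D)^{-1}+\operatorname{tr}(EJ^{-1}).$$

Also,

$$\mathbb E\Phi(h)=\mathbb E\,x\cdot\nabla F(x)-\varphi(\theta)\le\operatorname{tr}D/\lambda-F(0).$$

Integrating $\varphi'$, we obtain

$$\varphi(1)\le(1-C\delta)F(0)+\tfrac12\operatorname{tr}D(\lambda I+D)^{-1}+C\delta d.$$

The first term is nonpositive. Therefore

$$\frac Gd\le\max_{s\ge0}\Big\{\frac s{2(\lambda+s)}-\frac{\lambda s}2\Big\}+C\delta=\frac{(1-\lambda)^2}2+C\delta.$$

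For the last assertion, assume $d\ge2$. Store the class index $x_t\in[K]$ of task $t$ in coordinate $t$, for $t<d$, and set the last coordinate to $1$. Give class $k$ of task $t$ the logit $L(2kx_t-k^2)$, centered over $k$, and set the other heads to zero. For a large $L=L(K,\epsilon)$, each of the $d-1$ tasks has progress at least $\log K-\epsilon/2$. The penalty is at most $C(K,L)\lambda(d-1)$, which proves the claim. $\square$

## C Discussion of Related Work

### C.1 Neural Collapse and Multi-Task Capacity

Wang et al. solve (1) for $d\ge T(K-1)$. Jiang et al. (2024) and Alcala et al. (2026) study narrow features for one task with many classes, where the question is how to arrange the class vectors. Our question is how a narrow feature is divided among separate softmax losses.

For binary tasks without biases, Proposition 2.1 of Chardon et al. (2026) implies $\sum_t\gamma_t\le d\log(eT/d)$, even without weight decay. Khan (2026) bounds total predictive information under an information budget. Neither bound says how progress is distributed. Huang et al. (2026) analyze a linear bottleneck that retains the task features of largest utility. Here all tasks are identical, and the quadratic part of the loss gives the same value to every tight frame in Lemma A.3.

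### C.2 Superposition and Proof Techniques

Scherlis et al. (2022) find increasing returns to capacity in a quadratic regression model whose inputs have kurtosis below three. This is the closest antecedent of the fourth-order mechanism in Section 4.1. Guo et al. (2026) study the transition from partial to full representation of sparse features. Our setting differs in having softmax losses and optimal features that are implicit nonlinear functions of the labels.

The comparison (3) is generalized self-concordance (Bach, 2010). The trial feature in Lemma B.5 follows the leave-one-out approximation of high-dimensional regression (El Karoui et al., 2013). Lemma A.2(3) is Lindeberg's replacement method (Chatterjee, 2006), and Lemma B.6 is a standard superadditivity argument. The new steps are the dimension-free regularity of global minimizers and the two constructions that improve on a solution with many small heads.
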